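\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\newcommand{\w}{_{\mathcal W}}
\newcommand{\f}{_{\mathcal F}}
\newcommand{\s}{_{\mathcal S}}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spec}{\operatorname{sp}}

\begin{document}

\title{On the exponential of quasi-Toeplitz matrices with summable correction: an exact criterion and bounds of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\markright{Exponential of quasi-Toeplitz matrices}

\begin{abstract}
Let $T(a)$ be the semi-infinite Toeplitz matrix with scalar symbol $a(z)=\sum_{k\in\ZZ}a_kz^k$, where $\sum_k|a_k|<\infty$. A matrix $A=T(a)+E$ is called quasi-Toeplitz if the entries of $E$ are absolutely summable. Bini and Meini proved that $\exp(A)$ is quasi-Toeplitz when $\sum_k|ka_k|<\infty$. We show that the exponential of a quasi-Toeplitz matrix is quasi-Toeplitz if and only if its square is, that is, if and only if one explicit product of two Hankel matrices has summable entries. In this case every holomorphic function of $A$ is quasi-Toeplitz. We also consider the sum of the moduli of the entries of $\exp(A)-T(\exp(a))$, divided by the exponential of the logarithmic $2$-norm of $A$. We determine its worst-case value, up to absolute constants, for every concave modulus of continuity of $a$ and every bound on $\sum|e_{i,j}|$. In particular, H\"older continuity of the symbol guarantees that $\exp(A)$ is quasi-Toeplitz exactly when the exponent exceeds $3/4$.
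\end{abstract}

\section{The problem and its background}
Let $\TT$ be the unit circle, and let $\mathcal W$ be the Wiener algebra of the functions $a(z)=\sum_{k\in\ZZ}a_kz^k$, $z\in\TT$, with complex coefficients and finite norm $\|a\|\w=\sum_k|a_k|$. Set $T(a)=(a_{j-i})_{i,j\ge1}$. Let $\mathcal F$ be the space of the matrices $E=(e_{i,j})_{i,j\ge1}$ with finite norm $\|E\|\f=\sum_{i,j}|e_{i,j}|$. Following \cite{bmm:fun}, we say that
\[
A=T(a)+E,\qquad a\in\mathcal W,\quad E\in\mathcal F,
\]
is a quasi-Toeplitz (QT) matrix with symbol $a$ and correction $E$. No assumption on the derivative $a'$ is included in this definition.

Such matrices describe translation invariant evolutions on a half-line with a modified boundary, for instance queues, random walks and discretized differential equations. A QT matrix can be stored to any accuracy with finitely many parameters. It is therefore useful to know when $\exp(A)$ is again QT, and how large the matrix
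\[
F=\exp(A)-T(\exp(a))
\]
can be. Bini and Meini \cite[Theorems 3.3 and 4.1]{bm} proved that if $a'\in\mathcal W$, then
\begin{equation}\label{eq:bm}
\|F\|\f\le\left(\tfrac12\|a'\|\w^2+\|E\|\f\right)\exp(\|a\|\w+\|E\|\f).
\end{equation}

Under the same assumption $a'\in\mathcal W$, Bini, Massei and Meini developed an arithmetic of QT matrices \cite{bmm:qbd} and extended the result to other analytic functions \cite{bmm:fun}. The later papers \cite{bmr}, \cite{bmmr} allow all symbols in $\mathcal W$, but they enlarge the class of corrections to the compact operators on $\ell^p$, or further, so that summability of the entries is lost. For the trace class, sufficient conditions on $f(T(a))-T(f(a))$ were given by Peller \cite{peller}. A related result of Ehrhardt \cite{ehrhardt} says that $e^Ue^Ve^{-U-V}-I$ is of trace class whenever $UV-VU$ is. Applied to the two triangular parts of $T(a)$, it gives the trace class analogue of the sufficiency part of our criterion for the exponential.

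\subsection{New results}
We replace the hypothesis of Bini and Meini by a necessary and sufficient one, and their estimate by one of optimal order. Consider the product of Hankel matrices
\[
K(a)=(a_{-(i+j-1)})_{i,j\ge1}\,(a_{i+j-1})_{i,j\ge1}=T(a^2)-T(a)^2 .
\]
Our first main result, Theorem \ref{th:main1}, states that for every QT matrix $A$
\[
\exp(A)\ \hbox{is QT}\quad\Longleftrightarrow\quad A^2\ \hbox{is QT}\quad\Longleftrightarrow\quad K(a)\in\mathcal F .
\]
The exponential may be replaced here by any function $f$, holomorphic near the spectrum of $A$, such that $f''$ has no zeros on $a(\TT)$. When the conditions hold we have
\begin{equation}\label{eq:first}
\|F\|\f\le\left(\tfrac12\|K(a)\|\f+e^{\|E\|\f}-1\right)\exp(\|a\|\w).
\end{equation}
This contains \eqref{eq:bm}, since $\|K(a)\|\f\le\frac14\|a'\|\w^2$. The delicate part is necessity. The hypothesis concerns the single matrix $\exp(A)$, with no restriction on the size of $A$, so one cannot differentiate $\exp(tA)$ at $t=0$.

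The second main result concerns the size of $F$. The factor $\exp(\|a\|\w+\|E\|\f)$ ignores all cancellation, and the natural scale is $e^{\mu(A)}$, where
\[
\mu(A)=\sup_{\|v\|_2=1}\re v^*Av\le\max_{\TT}\re a+\|E\|_2
\]
is the logarithmic norm. By a \emph{modulus} we mean a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. We say that $a$ \emph{has modulus} $\omega$ if $|a(ze^{\ii\theta})-a(z)|\le\omega(\theta)$ for $z\in\TT$ and $0\le\theta\le1$. Define
\begin{equation}\label{eq:gamma}
w_k=\min\{1,\omega(2^{-k})\},\qquad
\gamma_\omega=\sum_{k\ge0}2^{3k/2}w_k^2,\qquad
\xi_\omega=1+\sum_{k\ge0}2^{k/2}w_k .
\end{equation}
If $\gamma_\omega$ is finite then so is $\xi_\omega$, by the Cauchy--Schwarz inequality. In this case Theorems \ref{th:main2} and \ref{th:sharp} give
\begin{equation}\label{eq:second}
\sup\ e^{-\mu(A)}\|F\|\f\ \asymp\ \gamma_\omega+\xi_\omega^2(\beta+\beta^2).
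\end{equation}
The supremum is over the QT matrices such that $a$ has modulus $\omega$ and $\|E\|\f\le\beta$, and $\asymp$ denotes two-sided bounds with absolute constants. If $\gamma_\omega=\infty$, there is $a\in\mathcal W$ with modulus $\omega$ such that $\exp(T(a))$ is not QT.

For the symbols considered in \cite{bm}, put $N=\max_\TT|a'|\le\|a'\|\w$ and $\beta=\|E\|\f$. Then we obtain, with an absolute constant $C$,
\begin{equation}\label{eq:lip}
\|F\|\f\le C\left(\min\{N^2,N^{3/2}\}+(1+N)(\beta+\beta^2)\right)e^{\mu(A)} .
\end{equation}
For example, if $A=T(\ii t(z+z^{-1}))$ and $t\to+\infty$, the bound \eqref{eq:bm} is $2t^2e^{2t}$, while \eqref{eq:lip} gives the true order $t^{3/2}$.

The estimate \eqref{eq:second} is modelled on Bernstein's theorem on absolutely convergent Fourier series and on its converse \cite{kahane}. From that theory we borrow the dyadic use of the Cauchy--Schwarz inequality and the use of Rudin--Shapiro polynomials in lower bounds.

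Section \ref{sec:prel} collects the tools that we need. Section \ref{sec:toep} proves the criterion and the upper bounds for $A=T(a)$, and Section \ref{sec:gen} adds the correction $E$. The lower bounds are in Section \ref{sec:sharp}. Section \ref{sec:final} contains remarks on finite matrices and on other norms.

\section{Preliminaries}\label{sec:prel}
We write $\|X\|_p$ for the operator norm on $\ell^p$, $\spec(X)$ for the spectrum on $\ell^2$, $e_j$ for the $j$th coordinate vector, and $\|a\|_\infty=\max_\TT|a|$. The matrices with finite norm $\|X\|\s=\max\{\|X\|_1,\|X\|_\infty\}$ form a Banach algebra $\mathcal S$, and $\|X\|_2\le\|X\|\s\le\|X\|\f$. Matrices in $\mathcal F$ are compact on $\ell^2$. Expanding $E\in\mathcal F$ in the matrices $e_ie_j^T$, we find that
\begin{equation}\label{eq:ideal}
\|XEY\|\f\le\|X\|\s\|E\|\f\|Y\|\s,\qquad \|EXE\|\f\le\|E\|\f^2\|X\|_2 .
\end{equation}
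In particular $\mathcal F$ is a two-sided ideal of $\mathcal S$.

For $a\in\mathcal W$ let $H(a_\pm)=(a_{\pm(i+j-1)})_{i,j\ge1}$, so that $K(a)=H(a_-)H(a_+)$. The $\mathcal S$-norms of $T(a)$ and $H(a_\pm)$ are at most $\|a\|\w$. The bi-infinite matrix $L(a)=(a_{j-i})_{i,j\in\ZZ}$ is unitarily equivalent to multiplication by $a$ on $L^2(\TT)$, and $L(a)L(b)=L(ab)$. If the indices are listed as $1,2,\ldots$ followed by $0,-1,\ldots$, then
\begin{equation}\label{eq:block}
L(a)=\begin{bmatrix}T(a)&H(a_-)\\ H(a_+)&T(a)^T\end{bmatrix}.
\end{equation}
This gives the familiar identity
\begin{equation}\label{eq:prod}
T(ab)=T(a)T(b)+H(a_-)H(b_+).
\end{equation}
We use the following classical consequence of the Wiener--Hopf factorization, see \cite[Chapter 1]{bs}.

\begin{theorem}\label{th:wh}
Let $c\in\mathcal W$. If $c$ has no zeros on $\TT$, then $1/c\in\mathcal W$. If $T(c)$ is Fredholm of index zero on $\ell^2$, then $c$ has no zeros on $\TT$, the matrix $T(c)$ is invertible, and $T(c)^{-1}=T(u)T(v)$ for some $u,v\in\mathcal W$.
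\end{theorem}

Let $\mathcal Q_0$ be the set of the matrices $T(p)+G$, where $p$ is a Laurent polynomial and $G$ has finitely many nonzero entries. By \eqref{eq:prod} it is an algebra. Let $\mathcal Q$ be its closure in $\mathcal S$.

\begin{lemma}\label{lem:symbol}
The Banach algebra $\mathcal Q$ contains all QT matrices. There is a contractive homomorphism $\sigma:\mathcal Q\to\mathcal W$ such that $\sigma(T(a)+E)=a$ for $a\in\mathcal W$, $E\in\mathcal F$.
\end{lemma}
\begin{proof}
Looking at a column with large index we see that $\|p\|\w\le\|T(p)+G\|\s$. Hence $T(p)+G\mapsto p$ is well defined and contractive on $\mathcal Q_0$, and it is multiplicative by \eqref{eq:prod}. Extend it by continuity. The claims on QT matrices follow by truncating $a$ and $E$.
\end{proof}

For bounded operators on a Hilbert space we have $\|e^{tX}\|_2\le e^{t\mu(X)}$ for $t\ge0$. Differentiating $e^{(t-s)X}We^{sY}$ with respect to $s$ gives Duhamel's formula
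\begin{equation}\label{eq:duh}
e^{tX}W-We^{tY}=\int_0^te^{(t-s)X}(XW-WY)e^{sY}\,ds .
\end{equation}
Finally, for a QT matrix $A=T(a)+E$,
\begin{equation}\label{eq:mu}
\mu(T(a))=\mu(L(a))=\max_\TT\re a\le\mu(A).
\end{equation}
Indeed, $T(a)$ is a compression of $L(a)$, and for $z\in\TT$ the unit vectors $v_n=n^{-1/2}\sum_{j=1}^nz^je_j$ satisfy $v_n^*T(a)v_n\to a(z)$ and $v_n^*Ev_n\to0$.

\section{Exponential of a Toeplitz matrix}\label{sec:toep}
Throughout this section $a\in\mathcal W$, $T=T(a)$, $K=K(a)$ and $F=\exp(T)-T(\exp(a))$. We denote by $Z=T(z)$ the shift matrix. It satisfies $ZZ^T=I$, $Z^TZ=I-e_1e_1^T$, and $ZH=HZ^T$ for every Hankel matrix $H$.

\subsection{A formula for the correction}
We first express the correction through $K$ itself, without separating its two Hankel factors. For $g\in\mathcal W$ write $g=g^{\ge}+g^{<}$, where $g^\ge=\sum_{k\ge0}g_kz^k$, and set
\[
\Lambda(g)=T(g^\ge)K+KT(g^<).
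\]
If $K\in\mathcal F$, then $\|\Lambda(g)\|\f\le\|g\|\w\|K\|\f$ by \eqref{eq:ideal}.

\begin{lemma}\label{lem:lambda}
For every $g\in\mathcal W$ we have $H(a_-)T(g)^TH(a_+)=\Lambda(g)$.
\end{lemma}
\begin{proof}
By linearity and continuity it suffices to consider monomials. For $g=z^k$, $k\ge0$, the left side is $H(a_-)(Z^T)^kH(a_+)=Z^kK$. For $g=z^{-k}$, $k>0$, it is $H(a_-)Z^kH(a_+)=K(Z^T)^k$.
\end{proof}

For $\lambda\notin\spec(T)$ put $R_\lambda=(\lambda I-T)^{-1}$ and $r_\lambda=1/(\lambda-a)$. By Theorem \ref{th:wh} and Lemma \ref{lem:symbol} we have $r_\lambda\in\mathcal W$, $R_\lambda\in\mathcal Q$ and $\sigma(R_\lambda)=r_\lambda$. Both depend continuously on $\lambda$, because inversion is continuous in a Banach algebra.

\begin{theorem}\label{th:formula}
For $\lambda\notin\spec(T)$ we have
\begin{equation}\label{eq:res}
T(r_\lambda)-R_\lambda=R_\lambda\Lambda(r_\lambda)R_\lambda .
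\end{equation}
Moreover, if $K\in\mathcal F$, then
\begin{equation}\label{eq:pow}
\begin{split}
&\|T^k-T(a^k)\|\f\le\binom k2\|K\|\f\|a\|\w^{k-2},\quad k\ge2,\\
&\|F\|\f\le\tfrac12\|K\|\f\exp(\|a\|\w).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Write $r=r_\lambda$ and use \eqref{eq:block}. The $(1,1)$ block of $L(\lambda-a)L(r)=I$ and the $(2,1)$ block of $L(r)L(\lambda-a)=I$ read
\[
(\lambda I-T)T(r)-H(a_-)H(r_+)=I,\qquad H(r_+)(\lambda I-T)=T(r)^TH(a_+).
\]
Eliminating $H(r_+)$ gives $T(r)-R_\lambda=R_\lambda H(a_-)T(r)^TH(a_+)R_\lambda$, which is \eqref{eq:res} by Lemma \ref{lem:lambda}. Now expand \eqref{eq:res} for $|\lambda|>\|a\|\w$. The coefficient of $\lambda^{-k-1}$ gives
\[
T(a^k)-T^k=\sum_{p+q+s=k-2}T^p\Lambda(a^q)T^s,\qquad p,q,s\ge0 .
\]
The sum has $\binom k2$ terms, whence the first bound. Dividing by $k!$ and summing over $k$ yields the second.
\end{proof}

\subsection{A necessary and sufficient condition}
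Formula \eqref{eq:res} shows that $F$ is an integral of matrices $XKY$ with $X,Y\in\mathcal Q$. We want to invert this operation modulo $\mathcal F$. Since $\mathcal F$ is not closed in $\mathcal S$, congruences modulo $\mathcal F$ do not pass to limits. We therefore use them only for banded matrices, and remove the remainder by a Neumann series which converges in both norms.

\begin{lemma}\label{lem:key}
Let $\nu$ be a complex Borel measure on a compact metric space $\Delta$, and let $X,Y:\Delta\to\mathcal Q$ be continuous. Define
\[
\Phi(W)=\int_\Delta XWY\,d\nu\quad(W\in\mathcal S),\qquad
h=\int_\Delta\sigma(X)\sigma(Y)\,d\nu\in\mathcal W .
\]
If $h$ has no zeros on $\TT$ and $\Phi(K)\in\mathcal F$, then $K\in\mathcal F$.
\end{lemma}
\begin{proof}
We have
\[
K-ZKZ^T=H(a_-)(I-Z^TZ)H(a_+)=(a_{-i}a_j)_{i,j\ge1}\in\mathcal F .
\]
In the algebraic quotient $\mathcal S/\mathcal F$ the matrices $Z$ and $Z^T$ are inverse to each other, so $K$ commutes with both of them in this quotient. Consequently
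\begin{equation}\label{eq:comm}
X_0KY_0-T(\sigma(X_0)\sigma(Y_0))K\in\mathcal F\qquad\hbox{for all }X_0,Y_0\in\mathcal Q_0 .
\end{equation}

Replacing $X$ by $T(1/h)X$, we may assume that $h=1$. The functions $X$ and $Y$ are uniform limits of Borel functions with finitely many values, all in $\mathcal Q_0$. Choose two such functions $\widehat X,\widehat Y$ with
\[
\int_\Delta\left(\|X-\widehat X\|\s\|Y\|\s+\|\widehat X\|\s\|Y-\widehat Y\|\s\right)d|\nu|\le\frac14,
\]
and let $\widehat\Phi$ and $\widehat h$ be the corresponding map and function. Then $\|\widehat h-1\|\w\le1/4$. By \eqref{eq:ideal}, the map $\Phi-\widehat\Phi$ has norm at most $1/4$ both on $\mathcal S$ and on $\mathcal F$. Thus
\[
\Psi(W)=\Phi(W)-\widehat\Phi(W)+T(\widehat h-1)W
\]
has norm at most $1/2$ on both spaces. Since $\widehat\Phi(K)$ is a finite sum, \eqref{eq:comm} gives
\[
G:=K+\Psi(K)=\Phi(K)-\bigl(\widehat\Phi(K)-T(\widehat h)K\bigr)\in\mathcal F .
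\]
Inverting $I+\Psi$ on $\mathcal S$ we get $K=\sum_{n\ge0}(-\Psi)^n(G)$. This series converges also in $\mathcal F$, so $K\in\mathcal F$.
\end{proof}

\begin{theorem}\label{th:toep}
Let $a\in\mathcal W$ and let $f$ be holomorphic in a neighborhood of $\spec(T)$. Then $f(T)\in\mathcal Q$ and $\sigma(f(T))=f(a)$. If $K\in\mathcal F$, then $f(T)-T(f(a))\in\mathcal F$. The converse holds if $f''$ has no zeros on $a(\TT)$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be a contour around $\spec(T)$ for which $f(T)=\frac1{2\pi\ii}\int_\Gamma f(\lambda)R_\lambda\,d\lambda$. The integral converges in $\mathcal Q$. Since $a(\TT)\subset\spec(T)$, Cauchy's formula shows that its symbol is $f(a)$. By \eqref{eq:res},
\[
T(f(a))-f(T)=\frac1{2\pi\ii}\int_\Gamma f(\lambda)
\left(R_\lambda T(r_\lambda^\ge)KR_\lambda+R_\lambda KT(r_\lambda^<)R_\lambda\right)d\lambda .
\]
If $K\in\mathcal F$, the integrand is a continuous function with values in $\mathcal F$, and the integral belongs to $\mathcal F$. For the converse, note that the right side has the form $\Phi(K)$ of Lemma \ref{lem:key}, where $\Delta$ consists of two disjoint copies of $\Gamma$. The associated function is
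\[
h(z)=\frac1{2\pi\ii}\int_\Gamma\frac{f(\lambda)}{(\lambda-a(z))^3}\,d\lambda=\frac12f''(a(z)),
\]
so the lemma applies.
\end{proof}

The condition $K\in\mathcal F$ is often easy to test. The $(i,j)$ entry of $K$ is $\sum_{m\ge i}a_{-m}a_{m+j-i}$, and the product $a_{-m}a_n$ occurs in exactly $\min\{m,n\}$ entries. Hence
\begin{equation}\label{eq:min}
\|K\|\f\le\sum_{m,n\ge1}\min\{m,n\}|a_{-m}a_n|
=\sum_{k\ge1}\Bigl(\sum_{m\ge k}|a_{-m}|\Bigr)\Bigl(\sum_{n\ge k}|a_n|\Bigr).
\end{equation}
Using $\min\{m,n\}\le mn$ we get $\|K\|\f\le\frac14\|a'\|\w^2$. Using $\min\{m,n\}\le\sqrt{mn}$ we see that $\sum_k|k|^{1/2}|a_k|<\infty$ is already sufficient.

If $a_k\ge0$ for $k\ne0$, as for generators of Markov chains, then equality holds in \eqref{eq:min}. For instance, let $a_n=n^{-1-p}$ and $a_{-n}=n^{-1-q}$ for $n\ge1$, with $p,q>0$. Then $F\in\mathcal F$ if and only if $p+q>1$, whereas $a'\in\mathcal W$ requires $p>1$ and $q>1$.

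\subsection{A bound in terms of the modulus of continuity}
To avoid the factor $\exp(\|a\|\w)$, we work in the $\ell^2$ operator norm and pass to sums of entries only at the end. We localize away from the boundary by smooth cutoffs, whose commutators are estimated by the standard Fourier integral method.

Let $\phi$ be the function on $\mathbb R$ with $\phi(0)=0$ and $\phi'(x)=\max\{0,2-4|x-\frac12|\}$. Thus $0\le\phi\le1$, with $\phi(x)=0$ for $x\le0$ and $\phi(x)=1$ for $x\ge1$. For $n\ge1$ and $\theta\in\mathbb R$ define
\[
\Pi_n=\operatorname{diag}(\phi(j/n))_{j\in\ZZ},\qquad D_\theta=\operatorname{diag}(e^{\ii j\theta})_{j\in\ZZ}.
\]

\begin{lemma}\label{lem:cut}
If $a$ has modulus $\omega$, then $C_n=L(a)\Pi_n-\Pi_nL(a)$ satisfies $\|C_n\|_2\le3\omega(1/n)$.
\end{lemma}
\begin{proof}
Set $b(z)=n\int_0^{1/n}a(ze^{\ii\theta})\,d\theta$ and
\[
c(z)=\sum_kkb_kz^k=-\ii n\bigl(a(ze^{\ii/n})-a(z)\bigr).
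\]
Then $\|a-b\|_\infty\le\omega(1/n)$ and $\|c\|_\infty\le n\omega(1/n)$. Since $\|\Pi_n-\frac12I\|_2\le\frac12$, the commutator of $L(a-b)$ and $\Pi_n$ has norm at most $\omega(1/n)$.

A triangle function centered at the origin has a nonnegative integrable Fourier transform. Therefore $\phi'(x)=\int_{\mathbb R}\rho(y)e^{\ii xy}dy$ with $\int|\rho|=\phi'(\frac12)=2$. The $(i,j)$ entry of $L(b)\Pi_n-\Pi_nL(b)$ is
\[
b_{j-i}\bigl(\phi(j/n)-\phi(i/n)\bigr)=\frac{c_{j-i}}n\int_0^1\phi'\Bigl(\frac{(1-s)i+sj}n\Bigr)ds .
\]
Thus, entrywise,
\[
L(b)\Pi_n-\Pi_nL(b)=\frac1n\int_0^1\!\!\int_{\mathbb R}\rho(y)\,D_{(1-s)y/n}L(c)D_{sy/n}\,dy\,ds .
\]
The norm of this matrix is at most $2\|c\|_\infty/n\le2\omega(1/n)$.
\end{proof}

The next lemma shows that the decay of $F$ along the rows and its decay along the columns multiply.

\begin{lemma}\label{lem:tail}
Let $a$ have modulus $\omega$ and $\re a\le0$. The submatrix of $F$ with row indices $i\ge m$ and column indices $j\ge n$ has $2$-norm at most
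\[
9\min\{1,\omega(1/m)\}\min\{1,\omega(1/n)\}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection of $\ell^2(\ZZ)$ onto the positive indices. Put $L=L(a)$, $M=PLP$ and $G(t)=P(e^{tM}-e^{tL})$. For $t\ge0$ both exponentials are contractions, so $\|G(t)\|_2\le2$. The matrix $G(1)P$ is $F$ bordered by zeros. Hence the submatrix in question is a submatrix of $\Pi_mG(1)\Pi_n$.

From $\Pi_n=P\Pi_n=\Pi_nP$ we get
\[
M\Pi_n-\Pi_nL=PC_n,\qquad M\Pi_n-\Pi_nM=PC_nP .
\]
Applying \eqref{eq:duh} to the two terms on the right of
\[
\Pi_mG(t)=(e^{tM}\Pi_m-\Pi_me^{tL})-(e^{tM}\Pi_m-\Pi_me^{tM})
\]
we obtain $\|\Pi_mG(t)\|_2\le2t\|C_m\|_2$. Since $P$ commutes with $M$, formula \eqref{eq:duh} also gives
\[
G(1)\Pi_n=P(e^M\Pi_n-\Pi_ne^L)-P(e^L\Pi_n-\Pi_ne^L)=\int_0^1G(1-s)C_ne^{sL}\,ds .
\]
It follows that $\|G(1)\Pi_n\|_2\le2\|C_n\|_2$ and that
\[
\|\Pi_mG(1)\Pi_n\|_2\le\int_0^12(1-s)\|C_m\|_2\|C_n\|_2\,ds=\|C_m\|_2\|C_n\|_2 .
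\]
Altogether,
\begin{equation}\label{eq:four}
\|\Pi_mG(1)\Pi_n\|_2\le\min\{2,\ 2\|C_m\|_2,\ 2\|C_n\|_2,\ \|C_m\|_2\|C_n\|_2\},
\end{equation}
and Lemma \ref{lem:cut} completes the proof.
\end{proof}

In what follows we set $\kappa=\sum_{d\in\ZZ}2^{-|d|/4}<11.6$. The matrix $(2^{-|h-k|/4})_{h,k\ge0}$ has norm at most $\kappa$ on $\ell^1$ and on $\ell^2$.

\begin{theorem}\label{th:mod}
If $a\in\mathcal W$ has modulus $\omega$ and $\gamma_\omega<\infty$, then
\[
\|\exp(T(a))-T(\exp(a))\|\f\le105\,\gamma_\omega\exp\bigl(\max_\TT\re a\bigr).
\]
\end{theorem}
\begin{proof}
Adding a constant $c$ to $a$ multiplies $F$ by $e^c$, so we may assume $\max_\TT\re a=0$. For $h,k\ge0$ let $B_{h,k}$ be the block of $F$ with $2^h\le i<2^{h+1}$ and $2^k\le j<2^{k+1}$. It has $2^{h+k}$ entries and rank at most $2^{\min\{h,k\}}$, so its Frobenius norm is at most $2^{\min\{h,k\}/2}\|B_{h,k}\|_2$. With $x_k=2^{3k/4}w_k$, the Cauchy--Schwarz inequality and Lemma \ref{lem:tail} give
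\[
\|B_{h,k}\|\f\le9\cdot2^{(h+k)/2}\,2^{\min\{h,k\}/2}w_hw_k=9\cdot2^{-|h-k|/4}x_hx_k .
\]
Summing over $h$ and $k$ we get $\|F\|\f\le9\kappa\sum_kx_k^2\le105\gamma_\omega$.
\end{proof}

\section{The quasi-Toeplitz case}\label{sec:gen}
We now let $A=T(a)+E$ be an arbitrary QT matrix, and we keep the notation $T=T(a)$. The correction $E$ has no influence on the criterion.

\begin{theorem}\label{th:main1}
Let $A=T(a)+E$ with $a\in\mathcal W$ and $E\in\mathcal F$. The following conditions are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $\exp(A)$ is QT;
\item[{\rm(ii)}] $A^2$ is QT;
\item[{\rm(iii)}] $K(a)=H(a_-)H(a_+)\in\mathcal F$;
\item[{\rm(iv)}] $f(a)\in\mathcal W$ and $f(A)-T(f(a))\in\mathcal F$ for every $f$ holomorphic in a neighborhood of $\spec(A)$;
\item[{\rm(v)}] $f(A)$ is QT for some $f$, holomorphic in a neighborhood of $\spec(A)$, such that $f''$ has no zeros on $a(\TT)$.
\end{enumerate}
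If they hold, then $F=\exp(A)-T(\exp(a))$ satisfies \eqref{eq:first}.
\end{theorem}
\begin{proof}
Let $\lambda\notin\spec(A)$. Since $E$ is compact, $T(\lambda-a)$ is Fredholm of index zero, hence invertible by Theorem \ref{th:wh}. Thus $\spec(T)\subset\spec(A)$. Using the resolvent identity twice, we find
\[
(\lambda I-A)^{-1}-R_\lambda=R_\lambda\bigl(E+E(\lambda I-A)^{-1}E\bigr)R_\lambda .
\]
By \eqref{eq:ideal} this is a continuous function of $\lambda$ with values in $\mathcal F$. Integration along a contour gives $f(A)-f(T)\in\mathcal F$ for every $f$ holomorphic near $\spec(A)$.

Now (iii) implies (iv) by Theorem \ref{th:toep}. Clearly (iv) implies (i) and (ii), and each of these implies (v). If (v) holds, then $f(T)=T(b)+G$ with $b\in\mathcal W$ and $G\in\mathcal F$. Applying $\sigma$ we get $b=f(a)$, and the converse part of Theorem \ref{th:toep} yields (iii).

To prove the bound, expand $(T+E)^k$ and apply \eqref{eq:ideal} to each term that contains $E$. This gives
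\[
\|A^k-T^k\|\f\le(\|a\|\w+\|E\|\f)^k-\|a\|\w^k ,
\]
so that $\|\exp(A)-\exp(T)\|\f\le(e^{\|E\|\f}-1)\exp(\|a\|\w)$. Together with \eqref{eq:pow}, this is \eqref{eq:first}.
\end{proof}

Condition (v) covers the inverse, the logarithm and the square root whenever they are holomorphic near $\spec(A)$. The theorem also identifies the bounded generators of QT semigroups, with no structure assumed in advance.

\begin{corollary}
Let $A$ be a bounded operator on $\ell^2$. Then $\exp(tA)$ is QT for every $t\ge0$ if and only if $A$ and $A^2$ are QT.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{th:main1}. Conversely, take $t>0$ so small that $X=\exp(tA)$ satisfies $\|X-I\|_2<1$ and $\log X=tA$. Both $X$ and $X^2$ are QT. By the implication from (ii) to (iv), so are $\log X$ and $(\log X)^2$.
\end{proof}

To extend Theorem \ref{th:mod} we need a bound for the row and column sums of $\exp(tT)$. It follows from Bernstein's argument, in the matrix form where translation is replaced by conjugation with $D_\theta$; see \cite{gk} for this point of view.

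\begin{lemma}\label{lem:schur}
If $a\in\mathcal W$ has modulus $\omega$ and $\re a\le0$, then $\|\exp(tT)\|\s\le3\xi_\omega$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
Let $X=(x_{i,j})=\exp(tT)$ and $\theta=2^{-k}$, and restrict $D_\theta$ to the positive indices. The matrix $D_\theta^*TD_\theta$ is Toeplitz with symbol $a(ze^{\ii\theta})$. By \eqref{eq:duh} and $\|X\|_2\le1$,
\[
\|D_\theta^*XD_\theta-X\|_2\le\min\{2,\omega(\theta)\}\le2w_k .
\]
The entries of this difference are $(e^{\ii(j-i)\theta}-1)x_{i,j}$. Fix $j$. There are at most $2^{k+1}$ indices $i$ with $2^k\le|j-i|<2^{k+1}$, and for them $|e^{\ii(j-i)\theta}-1|\ge2\sin\frac12$. Hence the sum of $|x_{i,j}|$ over these indices is at most
\[
2^{(k+1)/2}w_k/\sin\tfrac12\le3\cdot2^{k/2}w_k .
\]
Summing over $k\ge0$ and adding $|x_{j,j}|\le1$ gives the bound for the columns. The rows are treated in the same way.
\end{proof}

\begin{theorem}\label{th:main2}
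Let $A=T(a)+E$, where $a\in\mathcal W$ has modulus $\omega$ with $\gamma_\omega<\infty$, and $\|E\|\f\le\beta$. Then
\[
\|\exp(A)-T(\exp(a))\|\f\le\left(105\gamma_\omega+9\xi_\omega^2\bigl(\beta+\tfrac12\beta^2\bigr)\right)e^{\mu(A)} .
\]
\end{theorem}
\begin{proof}
Subtracting a constant from $a$, we may assume $\mu(A)=0$. Then $\re a\le0$ by \eqref{eq:mu}. Two applications of \eqref{eq:duh} give
\[
e^A-e^T=\int_0^1e^{(1-s)T}Ee^{sT}ds+\int_0^1\!\!\int_0^se^{(1-s)T}\bigl(Ee^{(s-u)A}E\bigr)e^{uT}\,du\,ds .
\]
The second inequality in \eqref{eq:ideal} shows that $\|Ee^{(s-u)A}E\|\f\le\beta^2$. The first one and Lemma \ref{lem:schur} then yield $\|e^A-e^T\|\f\le9\xi_\omega^2(\beta+\beta^2/2)$. It remains to add the bound of Theorem \ref{th:mod}.
\end{proof}

Consider $\omega(\theta)=N\theta$. Splitting the sums in \eqref{eq:gamma} according to whether $2^k\le N$, we get
\[
\gamma_\omega\le5\min\{N^2,N^{3/2}\},\qquad \xi_\omega\le1+7N^{1/2}.
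\]
This proves \eqref{eq:lip}, for all Lipschitz symbols. More generally, if $\omega(\theta)=N\theta^\alpha$ with $N>0$ and $0<\alpha\le1$, then $\gamma_\omega$ is finite if and only if $\alpha>3/4$.

\section{Optimality of the bounds}\label{sec:sharp}
The factor $\frac12$ in \eqref{eq:first} cannot be lowered. Indeed, if $K(a)\in\mathcal F$, then \eqref{eq:pow} shows that $\exp(T(ta))-T(\exp(ta))=-\frac12t^2K(a)+O(t^3)$ in $\mathcal F$ as $t\to0$. In this section we prove that Theorem \ref{th:main2} is optimal up to an absolute factor.

\subsection{The worst case for a given modulus}
For $\beta\ge0$ let $\mathcal M(\omega,\beta)$ be the supremum of $e^{-\mu(A)}\|\exp(A)-T(\exp(a))\|\f$ over all $A=T(a)+E$ such that $a\in\mathcal W$ has modulus $\omega$ and $\|E\|\f\le\beta$.

\begin{theorem}\label{th:sharp}
There is an absolute constant $c>0$ such that, for every modulus $\omega$ with $\gamma_\omega<\infty$ and every $\beta\ge0$,
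\[
c\left(\gamma_\omega+\xi_\omega^2(\beta+\beta^2)\right)\le\mathcal M(\omega,\beta)\le105\left(\gamma_\omega+\xi_\omega^2(\beta+\beta^2)\right).
\]
If $\gamma_\omega=\infty$, there is $a\in\mathcal W$ with modulus $\omega$ such that $\exp(T(a)+E)$ is not QT for any $E\in\mathcal F$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{th:main2}. The rest of the proof has four steps.

\emph{Step 1: decomposition of the modulus.}
Let $\psi(0)=0$, and let $\psi$ interpolate linearly the values $w_k$ at the points $2^{-k}$. Since $\min\{1,\omega\}$ is concave and nondecreasing, we have $\psi\le\min\{1,\omega\}$, and the slopes $d_k$ of $\psi$ on $[2^{-k-1},2^{-k}]$ satisfy $0\le d_0\le d_1\le\cdots$. Put $d_{-1}=0$ and $\epsilon_k=2^{-k}(d_k-d_{k-1})\ge0$. Integrating $\psi'$ we find
\[
\psi(\theta)=\sum_{k\ge0}\epsilon_k\min\{1,2^k\theta\},\qquad \sum_{k\ge0}\epsilon_k=w_0\le1 .
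\]
Taking $\theta=2^{-h}$, we get $2^{\tau h}w_h\le\sum_k2^{-|h-k|/4}2^{\tau k}\epsilon_k$ for $\tau=\frac12$ and $\tau=\frac34$. Therefore
\begin{equation}\label{eq:eps}
\gamma_\omega\le\kappa^2\sum_k2^{3k/2}\epsilon_k^2,\qquad \xi_\omega\le1+\kappa\sum_k2^{k/2}\epsilon_k .
\end{equation}

\emph{Step 2: the symbols.}
The Rudin--Shapiro polynomial $q_k$ has degree $2^k-1$, all its coefficients are $\pm1$, and $\|q_k\|_\infty\le2^{(k+1)/2}$, see \cite{rudin}. Set
\[
p_k(z)=z^{-2^{k+1}}+2^{-k/2}z^{3\cdot2^k}q_k(z).
\]
Then $\|p_k\|_\infty\le1+\sqrt2$, and Bernstein's inequality for the derivative of a polynomial gives $\|p_k'\|_\infty\le(2+4\sqrt2)2^k$. Hence $|p_k(ze^{\ii\theta})-p_k(z)|\le8\min\{1,2^k\theta\}$ for $\theta\ge0$. For any numbers $0\le\eta_k\le\epsilon_k$ with $\sum_k2^{k/2}\eta_k<\infty$, define
\[
a=\frac18\sum_{k\ge0}\eta_kp_k\in\mathcal W .
\]
By Step 1, $a$ has modulus $\omega$ and $\|a\|_\infty\le1$. Also $a_0=0$. We claim that
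\begin{equation}\label{eq:low}
\|a\|\w\ge\frac18\sum_k2^{k/2}\eta_k,\qquad \|K(a)\|\f\ge\frac1{64}\sum_k2^{3k/2}\eta_k^2 .
\end{equation}
The first inequality holds because different $p_k$ have no monomial in common. For the second, let $2^k<i\le2^{k+1}$ and $2^k\le d<2^{k+1}$. The $(i,i+d)$ entry of $K(a)$ is
\[
\sum_{m\ge i}a_{-m}a_{m+d}=\frac18\sum_{l\ge k}\eta_l\,a_{2^{l+1}+d}.
\]
If $l>k$, then $2^{l+1}<2^{l+1}+d<3\cdot2^l$, and the coefficient vanishes. So the entry has absolute value $2^{-k/2}\eta_k^2/64$. There are $4^k$ such entries, and different values of $k$ involve different rows. This proves \eqref{eq:low}.

\emph{Step 3: the divergent case.}
If $\gamma_\omega=\infty$, choose $\eta_k=\min\{\epsilon_k,2^{-3k/4}\}$. Then $\sum_k2^{k/2}\eta_k<\infty$, while \eqref{eq:eps} gives
\[
\sum_k2^{3k/2}\eta_k^2=\sum_k\min\{2^{3k/2}\epsilon_k^2,1\}=\infty .
\]
Thus $K(a)\notin\mathcal F$, and Theorem \ref{th:main1} proves the last assertion.

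\emph{Step 4: the lower bound.}
Let $\gamma_\omega<\infty$. Choose $\eta_k=\epsilon_k$ for $k\le k_0$ and $\eta_k=0$ for $k>k_0$. Then there is an integer $m\ge1$ such that $a_j=0$ for $|j|\ge m$. Take an integer $n\ge\max\{1,\beta^2\}$, let $J$ be the set of the indices $j_l=2m(l+1)$, $0\le l\le n$, and define
\[
E=\frac\beta{2n}\bigl(e_{j_0}v^T+ve_{j_0}^T\bigr),\qquad v=\sum_{l=1}^ne_{j_l}.
\]
We have $\|E\|\f=\beta$ and $\|E\|_2=\beta/(2\sqrt n)\le1$. Since $E^2=\frac{\beta^2}{4n^2}(ne_{j_0}e_{j_0}^T+vv^T)$, we also have $\|E^2\|\f\ge\beta^2/4$.

With $T=T(a)$, consider the expansion
\[
\exp(tT+sE)-T(\exp(ta))=\sum_{p,q\ge0}t^ps^qF_{p,q}.
\]
For complex $t,s$ with $|t|=|s|=1$, the matrix $tT+sE$ is admissible in the definition of $\mathcal M(\omega,\beta)$, and $\mu(tT+sE)\le2$. Applying Cauchy's formula to each entry and summing, we obtain
\begin{equation}\label{eq:cauchy}
\|F_{p,q}\|\f\le e^2\mathcal M(\omega,\beta).
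\end{equation}
Here $F_{2,0}=-\frac12K(a)$, $F_{0,1}=E$ and $F_{0,2}=\frac12E^2$.

For $q=1,2$, the matrix $(q+2)!\,F_{2,q}$ is the sum of all the products of two factors $T$ and $q$ factors $E$. Every product other than $TE^qT$ begins or ends with $E$, so its nonzero entries have the row index or the column index in $J$. The vectors $Te_j$, $j\in J$, have $\ell^1$ norm $\|a\|\w$ and pairwise disjoint supports. These supports do not meet $J$, because $a_0=0$. The same holds for the rows $e_j^TT$. Hence the support of $TE^qT$ is disjoint from those of the other products, and
\[
(q+2)!\,\|F_{2,q}\|\f\ge\|TE^qT\|\f=\|a\|\w^2\|E^q\|\f .
\]
Using \eqref{eq:cauchy} for these five coefficients, we get
\[
\mathcal M(\omega,\beta)\ge c_0\left(\|K(a)\|\f+(1+\|a\|\w^2)(\beta+\beta^2)\right)
\]
with an absolute constant $c_0>0$. Insert \eqref{eq:low}, let $k_0\to\infty$ and apply \eqref{eq:eps}.
\end{proof}

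\subsection{A tridiagonal example}
The exponent $3/2$ in \eqref{eq:lip} is already attained by tridiagonal matrices, and it remains optimal if $N$ is replaced by the larger quantity $\|a'\|\w$.

\begin{proposition}
Let $a(z)=\ii t(z+z^{-1})$ with $t>0$, so that $\re a=0$ and $\|a'\|_\infty=\|a'\|\w=2t$. Then $\|\exp(T(a))-T(\exp(a))\|\f\asymp t^{3/2}$ as $t\to\infty$.
\end{proposition}
\begin{proof}
The upper bound is \eqref{eq:lip}. Let $b=\exp(a)$, and note that $b_{-n}=b_n$ and $|b_n|\le1$. The matrix $L(a)$ preserves the odd sequences and acts on their positive part as $T(a)$. Hence $\exp(T(a))=(b_{j-i}-b_{i+j})_{i,j\ge1}$, and
\[
\|F\|\f=\sum_{n\ge2}(n-1)|b_n|\ge\tfrac14\|b'\|\w-\tfrac12 .
\]
Fix a nonzero smooth function $\chi$ supported in $(\pi/6,\pi/3)$, regarded as a function on the circle. Let $g_n$ be the Fourier coefficients of
\[
g(\theta)=\chi(\theta)\frac d{d\theta}b(e^{\ii\theta})=-2\ii t\,\chi(\theta)\sin\theta\,e^{2\ii t\cos\theta}.
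\]
Parseval's identity gives $\sum_n|g_n|^2=c_1t^2$ with $c_1>0$. The second derivative of $2t\cos\theta-n\theta$ has absolute value at least $t$ on $[\pi/6,\pi/3]$. By van der Corput's lemma \cite[Chapter VIII, \S1.2]{stein}, an oscillatory integral with such a phase and a fixed smooth amplitude is $O(t^{-1/2})$, uniformly in $n$. Thus $|g_n|\le c_2t^{1/2}$ for all $n$, and
\[
\|\chi\|\w\|b'\|\w\ge\sum_n|g_n|\ge\frac{\sum_n|g_n|^2}{\sup_n|g_n|}\ge\frac{c_1}{c_2}\,t^{3/2}.
\]
\end{proof}

\section{Final remarks}\label{sec:final}
Theorem \ref{th:mod} has a counterpart for the $d\times d$ leading submatrix $T_d(a)$ of $T(a)$, uniform in $d$. In the proof of Lemma \ref{lem:tail}, let $P$ project onto the indices $1,\ldots,d$, and replace $\Pi_n$ by the diagonal matrix with entries $\phi(j/n)\phi((d+1-j)/n)$. The proof of \eqref{eq:four} is unchanged. Lemma \ref{lem:cut} and its reflected version give $\|C_n\|_2\le6\omega(1/n)$, which costs a factor $4$. In the proof of Theorem \ref{th:mod}, group the indices dyadically according to $\min\{j,d+1-j\}$. Each group is at most twice as large as before, which costs a factor $2^{3/2}$. Thus, under the assumptions of that theorem,
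\[
\|\exp(T_d(a))-T_d(\exp(a))\|\f\le1200\,\gamma_\omega\exp\bigl(\max_\TT\re a\bigr)\qquad\hbox{for all }d\ge1 .
\]
The corrections in the two corners need not have disjoint supports.

The proofs of Lemma \ref{lem:key} and Theorem \ref{th:toep} apply to any Banach space which contains $\mathcal F$, is continuously embedded in $\mathcal S$, and satisfies the first inequality in \eqref{eq:ideal}. The intersection of $\mathcal S$ with a Schatten class of index $p\ge1$ is such a space. Hence, for a QT matrix $A$, the matrix $\exp(A)-T(\exp(a))$ belongs to that Schatten class if and only if $K(a)$ does.

\subsection{Conclusions}
For a QT matrix with scalar symbol, the exponential is QT exactly when the square is. The worst-case size of the correction is given by \eqref{eq:second} up to absolute constants, which we have not tried to optimize. Lemma \ref{lem:lambda} uses the commutativity of the coefficients, so we make no claim on the criterion for block symbols. We have also not addressed the question raised in \cite{bm} on the numerical rank of $T(a)^k-T(a^k)$ as $k$ grows.

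\end{document}
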